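# Densest Subgraph under Pure Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the densest subgraph problem can be solved under pure local edge differential privacy without losing a multiplicative factor. On an $n$-vertex graph, our algorithm returns a set whose density is within $O(\log^{7.5}n/\epsilon)$ of the optimum. Earlier local algorithms with polylogarithmic additive error either needed $\delta>0$ or lost a factor of at least 2. The obstacle is that pure privacy losses add up linearly over the many rounds that an accurate solution takes. Following private dual coordinate descent, we give each edge a dual variable and publish only noisy increments of an auxiliary vector. We then damp each dual variable on all time scales at once, which bounds its total privacy loss whatever the rest of the graph does. The same algorithm recovers every coordinate of a regularized linear model on a private graph up to polylogarithmic error.

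## 1 Introduction

Finding a vertex set $S$ that maximizes the density $|E(S)|/|S|$ is a basic primitive for learning from networks, and it can be done exactly in polynomial time (Charikar 2000). An optimal set is the top level set of a regularized linear model with one example per edge. Models of the same form are used for total variation denoising and for ranking from pairwise comparisons.

However, the edges are often sensitive, and there may be no party trusted to hold them all. In *local edge differential privacy* (LEDP), each vertex knows only its own edges, and everything the vertices publish must be private.

The accurate algorithms known in this model each give something up. Dinitz et al. (2025) obtain a purely additive error, but only with approximate privacy ($\delta>0$). With pure privacy, the best guarantee we know of is half the optimal density, minus an additive term (Dhulipala et al. 2025). Pure privacy with no multiplicative loss was recently obtained with a trusted curator (Witness Recovery 2026). This leaves the question: *can a purely private local protocol find a densest subgraph up to a polylogarithmic additive error?*

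The difficulty is composition. If $T$ Gaussian releases share a privacy budget, each carries noise of order $\sqrt T$, and averaging them cancels this factor. Laplace releases carry noise of order $T$, so a factor $\sqrt T$ survives.

Our starting point is DP-SCD, the private stochastic coordinate descent method of Damaskinos et al. (2021). There, each example owns a dual variable that is updated independently of the others. An auxiliary vector aggregates the dual variables through noisy increments and agrees with them only in expectation. An example thus pays for how far its dual variable *moves*, and shortening the moves delays convergence without changing the solution. We take this design from them, but use none of their theorems. In place of their fixed cap on each move, we control the movement of a dual variable over the entire run.

**Contributions.** We present LE-DCD, a damped coordinate descent method for the local edge model.

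- We give a dual update with negligible regret whose squared movement is polylogarithmic at every dyadic lag, on every input sequence. For such sequences, Laplace noise averages out as well as Gaussian noise does, up to logarithms.
- We prove that LE-DCD is $\epsilon$-LEDP. Its output is a nearly exact minimizer of the objective plus a linear term with coefficients $O(\log^{7.5}n/\epsilon)$.
- We deduce a polynomial-time densest subgraph algorithm with the same purely additive error, which is optimal up to logarithmic factors. It also estimates the local density of every vertex.

## 2 Preliminaries

We first describe the problem class, the privacy model and the dual view. Throughout, $n\ge2$ and $0<\epsilon\le1$, and arithmetic is over the reals.

### 2.1 Setup

Let $G=([n],E)$ be a simple graph. For an edge $e=\{i,j\}$ with $i<j$, let $x_e\in\mathbb R^n$ be the vector with $x_e^\top\theta=\theta_i-\theta_j$. The data matrix $X$ has columns $x_e$. Each edge carries a convex, 1-Lipschitz loss $\ell_e:\mathbb R\to\mathbb R$. For a public $y\in\mathbb R^n$, we want the minimizer $\theta(y)$ of

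$$F(\theta)=\tfrac12\|\theta-y\|_2^2+\sum_{e\in E}\ell_e(x_e^\top\theta).\tag{1}$$

Section 5 reduces densest subgraph to (1).

**Threat model.** An edge and its loss are known to its two endpoints. In each round, every vertex publishes a message computed from its own edges, the earlier messages and fresh randomness. The adversary sees the whole transcript $\Pi$ and may know all edges but one.

**Definition 1 (Pure LEDP).** A protocol is $\epsilon$-LEDP if $\Pr[\Pi(G)\in\mathcal O]\le e^\epsilon\Pr[\Pi(G')\in\mathcal O]$ for every event $\mathcal O$ and all $G,G'$ that differ in the presence of one edge.

As in the fully interactive local model (Joseph et al. 2019), the constraint is on the transcript. We will sum the privacy losses of each edge separately, rather than summing a worst-case loss per round.

### 2.2 Dual Variables

The conjugate $\ell^*$ of a convex, 1-Lipschitz $\ell$ has its domain in $[-1,1]$. We have $\ell(d)=\max_a\{ad-\ell^*(a)\}$, with the maximum attained at $a\in\partial\ell(d)$. Each edge gets a dual variable $\alpha_e$, and the *auxiliary vector* is $v=X\alpha$. Its $i$-th coordinate involves only edges at vertex $i$. The optimality condition for (1) is

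$$\theta=y-X\alpha,\qquad \alpha_e\in\partial\ell_e(x_e^\top\theta).\tag{2}$$

We will use the following standard maximum principle.

**Lemma 1 (Stability).** $\|\theta(y)-\theta(y')\|_\infty\le\|y-y'\|_\infty$.

*Proof.* Let $\alpha,\alpha'$ satisfy (2) for $y,y'$. Put $D=\theta(y)-\theta(y')$, and let $S$ be the set on which $D$ is largest. Summing (2) over $S$ gives

$$|S|\max_iD_i=\sum_{i\in S}(y_i-y_i')-\sum_e(\alpha_e-\alpha_e')\,x_e^\top\mathbf 1_S .$$

If $x_e^\top\mathbf 1_S\ne0$, then $x_e^\top D$ is nonzero and has the same sign. By monotonicity of $\partial\ell_e$, each term of the last sum is therefore nonnegative. Hence $\max_iD_i\le\|y-y'\|_\infty$. Now exchange $y$ and $y'$. ∎

## 3 Locally Private Damped Coordinate Descent

We use the parameters

$$K=\lceil\log_2n\rceil+2,\qquad N=2^K,\qquad T=N/4,\qquad P=6K,$$

$$\sigma=120K^{7/2}/\epsilon,\qquad \nu=11K\sigma T,\qquad R=70K^2\sigma T,\qquad \tau=48KR/T .$$

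They satisfy $n\le T<2n$ and $3\le K\le 3N/8$. The algorithm runs $P$ epochs of $T$ rounds. Within an epoch, every sequence is zero for $t\le0$. The *level* $k(t)$ of round $t$ is the largest $k$ such that $2^k$ divides $t$. Levels are at most $K-2$, and at most $T/2^k$ rounds have level $k$.

**Damped steps.** An ordinary proximal step is tied to the previous iterate. Ours is tied to the iterates at all dyadic lags. Given a proper closed concave $\varphi_t$ with domain in $[-1,1]$ and a stiffness $\mu_t>0$, the *damped step* of a scalar sequence $z$ is

$$z_t=\arg\max_a\Big\{\varphi_t(a)-\frac{\mu_t}2\sum_{k=0}^{K-1}2^{-k}(a-z_{t-2^k})^2\Big\}.\tag{3}$$

We measure its movement by $q_t(z)=\sum_{k=0}^{K-1}2^{-k}(z_t-z_{t-2^k})^2\le8$.

**The dual rule.** For a convex, 1-Lipschitz $\ell$ and inputs $d_1,\dots,d_T$, the *dual rule* produces $\alpha_t$ by (3) with

$$\varphi_t(a)=ad_t-\ell^*(a),\qquad \mu_1=N^{-5},\qquad \mu_{t+1}=\mu_t\Big(1+\frac{q_t(\alpha)}{8K}\Big).\tag{4}$$

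A dual variable starts almost free and stiffens as it moves. Note that it sees $d_t$ before choosing $\alpha_t$.

---

**Algorithm 1: Epoch$(c,\psi)$**

*Input:* a public center $c\in\mathbb R^n$ and public convex, $4n$-Lipschitz functions $\psi_1,\dots,\psi_n$.

*Init:* each vertex $i$ sets its stake to $w_i=N^{-5}$ and opens a phase.

For $t=1,\dots,T$, with $k=k(t)$:

1. For each $i$, compute $z_{t,i}$ by (3) with stiffness $\nu$ and $\varphi_t(a)=-(2\hat g_{t-1,i}-\hat g_{t-2,i})a$ on $[-1,1]$. Set $\theta_{t,i}=c_i+w_iz_{t,i}$.
2. The endpoints of each edge $e$ compute $\alpha_{t,e}$ by the dual rule for $\ell_e$ on input $x_e^\top\theta_t$.
3. Each vertex publishes $m_{t,i}=\big(X(\alpha_t-\alpha_{t-2^k})\big)_i+\xi_{t,i}$, where $\xi_{t,i}$ is fresh Laplace noise of scale $\sigma\sqrt{T/2^k}$.
4. Set $\hat v_t=\hat v_{t-2^k}+m_t$.
5. For each $i$, compute $\beta_{t,i}$ by the dual rule for $\psi_i/(4n)$ on input $\theta_{t,i}$. Set $\hat g_t=\hat v_t+4n\beta_t$.
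6. For each $i$ with $w_i<N^3$: if the sum of $\hat g_{s,i}$ over the current phase has absolute value at least $5R$, double $w_i$ and open a new phase at round $t+1$.

*Return* $\bar\theta=\frac1T\sum_t\theta_t$.

---

**Algorithm 2: LE-DCD (for Problem (1))**

If $2\tau P>n$, return $y$. Otherwise set $c_1=y$. Let $H$ be the Huber function with $H(0)=0$ whose derivative $H'(a)$ is $a$ clipped to $[-3n,3n]$.

For $r=1,\dots,P$, set $c_{r+1}=\text{Epoch}(c_r,\psi)$ with

$$\psi_i(a)=H(a-y_i)+2\tau\sum_{s\le r}|a-c_{s,i}|.$$

*Return* $\hat\theta=c_{P+1}$.

---

Only Steps 2 and 3 touch the graph, and the edge variables $\alpha$ are never published. There are $O(n\log n)$ rounds, each with one number sent per vertex and one scalar convex problem solved per edge.

Two questions remain:

1. Why is the noise in Step 3 enough for pure privacy?
2. Why does the method converge when a single message can carry noise of order $\sqrt n/\epsilon$?

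We answer the first in §3.1 and the second in §4.

### 3.1 Privacy Analysis

We begin with an inequality that serves both the dual and the primal variables.

**Lemma 2 (Damped steps).** Let $z$ follow (3) with nondecreasing $\mu_t$. For every interval $I=[t_1,t_2]$ of rounds and every $a\in[-1,1]$,

$$\sum_{t\in I}\big(\varphi_t(a)-\varphi_t(z_t)\big)\le2K\mu_{t_2}-\frac12\sum_{t\in I}\mu_tq_t(z).$$

*Proof.* Strong concavity of the objective in (3) gives

$$\varphi_t(a)-\varphi_t(z_t)\le\frac{\mu_t}2\big(D_t-q_t(z)\big),\qquad D_t=\sum_k2^{-k}\big[(a-z_{t-2^k})^2-(a-z_t)^2\big].$$

Summed over any interval, the $k$-th bracket telescopes and leaves at most $2^k$ positive terms, each at most 4. So every interval sum of $D_t$ is at most $4K$. On $I$, the sequence $\mu_t$ is a nonnegative combination of indicators of suffixes of $I$, with total weight $\mu_{t_2}$. Hence $\sum_I\mu_tD_t\le4K\mu_{t_2}$. ∎

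The negative term rewards movement. Rule (4) spends this reward on extra stiffness.

**Lemma 3 (Dual rule).** Suppose $|d_t-d^\circ|\le2N^3$ for some $d^\circ$ and all $t$. Then

- (a) $\sum_t\big(\varphi_t(a)-\varphi_t(\alpha_t)\big)\le2KN^{-5}$ for all $a$;
- (b) $\sum_tq_t(\alpha)\le100K^2$.

*Proof.* By (4), $\sum_t\mu_tq_t=8K(\mu_{T+1}-\mu_1)$. Lemma 2 therefore gives

$$\sum_t\big(\varphi_t(a)-\varphi_t(\alpha_t)\big)\le4K\mu_1-2K\mu_{T+1},\tag{5}$$

and (a) follows from $\mu_{T+1}\ge\mu_1$.

For (b), take $a\in\partial\ell(d^\circ)$. Then $ad^\circ-\ell^*(a)\ge\alpha_td^\circ-\ell^*(\alpha_t)$, so

$$\varphi_t(a)-\varphi_t(\alpha_t)\ge(a-\alpha_t)(d_t-d^\circ)\ge-4N^3 .$$

Now (5) yields $\mu_{T+1}/\mu_1\le2+N^9/(2K)\le N^9$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, we conclude that $\sum_tq_t\le16K\ln N^9\le100K^2$. ∎

The hypothesis of Lemma 3 holds for every use of the dual rule and on every transcript, because $|\theta_{t,i}-c_i|\le N^3$.

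**Lemma 4 (Sensitivity of LE-DCD).** For every edge $e$, epoch and level $k$,

$$\sum_{t:\,k(t)=k}|\alpha_{t,e}-\alpha_{t-2^k,e}|\le10K^{3/2}\sqrt{T/2^k}.$$

*Proof Sketch.* Lemma 3(b) bounds the squared increments at lag $2^k$ on average over all shifts of the dyadic grid. Chaining through window averages transfers this to the unshifted grid at the cost of a factor $K$. Cauchy–Schwarz then gives the claim. The full proof is in Appendix A.

**Theorem 1 (Privacy bound for LE-DCD).** Algorithm 2 is $\epsilon$-LEDP for every $y$.

*Proof.* Fix a transcript and two graphs that differ in an edge $e$. Each $\theta_t$ is determined by the earlier messages. The sequence $\alpha_{\cdot,f}$ of an edge $f$ depends only on these models and on $\ell_f$, so it is the same in both graphs for $f\ne e$.

The density of the transcript is a product of Laplace densities. Their centers differ only at the two endpoints of $e$, and there by $|\alpha_{t,e}-\alpha_{t-2^{k(t)},e}|$. By Lemma 4, each epoch, endpoint and level contributes at most $10K^{3/2}/\sigma$ to the absolute log-ratio of the densities. The total is at most $P\cdot2\cdot K\cdot10K^{3/2}/\sigma=\epsilon$. ∎

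## 4 Convergence Analysis

We first analyze one epoch, assuming $2\tau P\le n$. Its objective and its noiseless gradient signal are

$$\Phi(\theta)=\sum_i\psi_i(\theta_i)+\sum_e\ell_e(x_e^\top\theta),\qquad g_t=X\alpha_t+4n\beta_t .$$

Each $g_{t,i}$ is a linear combination of dual variables with total absolute weight at most $5n$. Lemma 3(b) and the triangle inequality give, on every transcript,

$$|g_{t,i}|\le5T,\qquad\Big(\sum_t(g_{t,i}-g_{t-1,i})^2\Big)^{1/2}\le50KT.\tag{6}$$

**Remark 1 (Consistency in expectation).** The error $\hat v_t-X\alpha_t$ is a sum of centered Laplace vectors, so $\mathbb E[\hat v_t]=X\,\mathbb E[\alpha_t]$, as in DP-SCD. This identity fails conditionally on the past. Noise drawn at level $k$ stays in $\hat v$ for $2^k$ rounds, and the model reacts to it during that time. The damping in Step 1 is there to absorb this reaction.

### 4.1 Dual Step

The dual rule reduces the suboptimality to $n$ scalar regrets.

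**Lemma 5 (Dual step).** For every $u\in\mathbb R^n$,

$$\Phi(\bar\theta)-\Phi(u)\le\frac1T\sum_t g_t^\top(\theta_t-u)+9nKN^{-5}.$$

*Proof.* Fix an edge $e$. By Lemma 3(a),

$$\ell_e(x_e^\top\bar\theta)=\max_a\frac1T\sum_t\varphi_t(a)\le\frac1T\sum_t\big(\alpha_{t,e}\,x_e^\top\theta_t-\ell_e^*(\alpha_{t,e})\big)+\frac{2KN^{-5}}T .$$

Also $\ell_e(x_e^\top u)\ge\alpha_{t,e}\,x_e^\top u-\ell_e^*(\alpha_{t,e})$ for every $t$. Subtract the average of these inequalities. Do the same for each $\psi_i/(4n)$, multiply by $4n$, and add everything up. The total weight is $|E|+4n^2\le4.5\,nT$. ∎

### 4.2 Primal Step under Perturbation

**Lemma 6 (Regret on intervals).** With probability at least $1-N^{-2}$, the following hold for all epochs, vertices $i$, intervals $I$ and $a\in\{-1,1\}$:

$$\sum_{t\in I}g_{t,i}(z_{t,i}-a)\le R,\qquad\Big|\sum_{t\in I}(\hat g_{t,i}-g_{t,i})\Big|\le R/2 .$$

*Proof Sketch.* Wherever noise of level $k$ multiplies $z_t-a$, we write this factor as $(z_t-z_{t-2^{k+1}})+(z_{t-2^{k+1}}-a)$. The negative term of Lemma 2 absorbs the first part. The second part was fixed before the noise was drawn, so it contributes a martingale. The full proof is in Appendix B.

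With a fixed stake, every vertex would contribute $R$ to the regret, and the total could swamp a small dense subgraph. Step 6 makes the contribution of a vertex proportional to the distance it has to travel.

**Lemma 7 (One epoch).** On the event of Lemma 6, every $u$ with $\|u-c\|_\infty\le N^3/2$ satisfies

$$\Phi(\bar\theta)\le\Phi(u)+\tau\|u-c\|_1+N^{-3}.$$

*Proof.* Fix a vertex $i$ and put $D=|u_i-c_i|$. Number its nonempty phases $0,\dots,J$. Phase $j$ has stake $w^{(j)}=2^jN^{-5}$. Let $A_j$ be the sum of $g_{t,i}$ over it.

Step 6, the second bound of Lemma 6 and $|g_{t,i}|\le R/2$ imply two facts:

- $|A_j|\ge4R$ for every $j<J$.
- $|A_j|\le6R$ whenever $w^{(j)}<N^3$, since the test in Step 6 failed until the last round of the phase.

Apply the first bound of Lemma 6 to each phase, choosing $a$ so that $aA_j=-|A_j|$. This gives

$$\sum_tg_{t,i}(\theta_{t,i}-u_i)\le\sum_j\Big(D-\frac{w^{(j)}}2\Big)|A_j|+\sum_jw^{(j)}\Big(R-\frac{|A_j|}2\Big).$$

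In the first sum, a phase with stake $N^3$ contributes at most zero. There are at most $8K$ other phases, so this sum is at most $48KRD=\tau TD$. The second sum is at most $R\big(w^{(J)}-\sum_{j<J}w^{(j)}\big)=RN^{-5}$.

Now sum over $i$ and use Lemma 5. Since $R/T\le\tau\le n$, the additive terms total at most $(n^2+9nK)N^{-5}\le N^{-3}$. ∎

The $\ell_1$ penalties in Algorithm 2 turn Lemma 7 into geometric convergence, which gives our main result.

**Theorem 2 (Utility guarantee for Algorithm 2).** Let $B=2\tau P=O(\log^{7.5}n/\epsilon)$. With probability at least $1-1/(16n^2)$, there is a $\zeta\in\mathbb R^n$ with

$$\|\zeta\|_\infty\le B\qquad\text{and}\qquad\|\hat\theta-\theta(y+\zeta)\|_2\le\frac1{4n}.$$

In particular, $\|\hat\theta-\theta(y)\|_\infty\le B+1$.

*Proof.* The last claim follows from the others by Lemma 1.

Suppose first that $B>n$, so $\hat\theta=y$. Choose $\alpha_e\in\partial\ell_e(x_e^\top y)$ and $\zeta=X\alpha$. Then $\|\zeta\|_\infty\le n$, and $y=\theta(y+\zeta)$ by (2).

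Now suppose $B\le n$, so that every $\psi_i$ is indeed $4n$-Lipschitz. Work on the event of Lemma 6. For $0\le r\le P$, let $u_r$ be the minimizer of

$$F_r(\theta)=F(\theta)+2\tau\sum_{s\le r}\|\theta-c_s\|_1 .$$

Let $\Phi_r$ be $F_r$ with each $\frac12(\theta_i-y_i)^2$ replaced by $H(\theta_i-y_i)$. For $r\ge1$ this is the objective of epoch $r$. The optimality condition for $F_r$ gives $\|u_r-y\|_\infty\le n+B\le2n$. Hence $\Phi_r=F_r$ on the unit Euclidean ball around $u_r$, and by convexity $u_r$ also minimizes $\Phi_r$.

Define $\Gamma_r=\Phi_r(c_{r+1})-\Phi_r(u_r)$. Since the losses are 1-Lipschitz and $c_1=y$,

$$\Gamma_0\le n\|u_0-y\|_1-\tfrac12\|u_0-y\|_2^2\le n^3 .$$

For $r\ge1$,

$$\Phi_{r-1}(u_{r-1})+2\tau\|u_r-c_r\|_1\le\Phi_r(u_r)\le\Phi_r(c_r)=\Phi_{r-1}(c_r),$$

so $2\tau\|u_r-c_r\|_1\le\Gamma_{r-1}$. If $\Gamma_{r-1}\le n^3$, then $\tau\ge1$ shows that Lemma 7 applies to $u_r$. It gives $\Gamma_r\le\Gamma_{r-1}/2+N^{-3}\le n^3$. By induction,

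$$\Gamma_P\le2^{-6K}n^3+2N^{-3}\le3N^{-3}.$$

On the unit ball around $u_P$, strong convexity gives $\Phi_P(\theta)-\Phi_P(u_P)\ge\frac12\|\theta-u_P\|_2^2$. Outside that ball, the difference is at least $\frac12$ by convexity. Therefore $\|\hat\theta-u_P\|_2^2\le6N^{-3}\le N^{-2}\le(4n)^{-2}$.

Finally, all subgradients of the added penalties have $\ell_\infty$ norm at most $B$. So the optimality condition for $F_P$ is (2) with $y$ replaced by some $y+\zeta$, where $\|\zeta\|_\infty\le B$. That is, $u_P=\theta(y+\zeta)$. ∎

## 5 Applications

### 5.1 Densest Subgraph

Let $\rho^*=\max_{S\ne\emptyset}|E(S)|/|S|$. Take $\ell_e(d)=|d|/2$ and $y^\circ_i=\deg(i)/2$.

A dual variable $\alpha_e\in[-\frac12,\frac12]$ splits the edge $e=\{i,j\}$, $i<j$, into a share $\frac12-\alpha_e$ for $i$ and a share $\frac12+\alpha_e$ for $j$. The total share of vertex $i$, its *load*, is $(y^\circ-X\alpha)_i$. The vector $\theta(y^\circ)$ is the load vector of least Euclidean norm. Its coordinates are the *local densities* that define the dense decomposition of $G$ (Danisch, Chan, and Sozio 2017; Harb, Quanrud, and Chekuri 2022).

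The protocol has three steps.

1. Each vertex publishes $y_i=\deg(i)/2$ plus Laplace noise of scale $2/\epsilon$.
2. The vertices run Algorithm 2 on $y$ with budget $\epsilon/2$.
3. The vertices are sorted by decreasing $\hat\theta_i$. The output $\hat S$ is the shortest nonempty prefix that is followed by a drop of more than $1/n$, or $[n]$ if there is no such drop.

**Theorem 3 (Densest subgraph).** This protocol is $\epsilon$-LEDP and uses $O((n+|E|)\,n\log^2n)$ arithmetic operations. With probability at least $1-n^{-2}$,

$$\frac{|E(\hat S)|}{|\hat S|}\ge\rho^*-O\Big(\frac{\log^{7.5}n}\epsilon\Big),$$

and every $\hat\theta_i$ is within $O(\log^{7.5}n/\epsilon)$ of the local density of vertex $i$.

*Proof.* One edge changes $y^\circ$ by 1 in $\ell_1$ norm, so the first step is $\epsilon/2$-private. Privacy follows from Theorem 1 and composition. For these losses, each damped step has a closed form. For the piecewise quadratic $\psi_i$, it needs one scan of $O(K)$ sorted breakpoints. Each step thus takes $O(K)$ operations, which gives the running time.

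With probability at least $1-1/(2n^2)$, we have $\|y-y^\circ\|_\infty\le(2/\epsilon)\ln(2n^3)$. Together with Theorem 2, this gives a vector $u=\theta(y^\circ+\zeta)$ with

$$\|\zeta\|_\infty\le B'=O(\log^{7.5}n/\epsilon),\qquad\|\hat\theta-u\|_\infty\le\frac1{4n}.$$

The claim on local densities follows from Lemma 1.

By (2), the edges can be split so that each vertex $i$ has load $u_i-\zeta_i$. Moreover, an edge $\{i,j\}$ with $u_i>u_j$ gives nothing to $i$. Every set receives the full weight of its internal edges, so $\rho^*\le\max_iu_i+B'$.

The choice of $\hat S$ implies that $u_i>u_j$ for all $i\in\hat S$ and $j\notin\hat S$, and that $\min_{i\in\hat S}u_i\ge\max_iu_i-1$. Hence $\hat S$ receives nothing from the edges that leave it, and

$$|E(\hat S)|=\sum_{i\in\hat S}(u_i-\zeta_i)\ge|\hat S|\,(\rho^*-2B'-1).\qquad∎$$

### 5.2 Denoising and Ranking

Suppose the regularizer in (1) is $\frac\lambda2\|\theta-y\|_2^2$. Multiply the objective by $\lambda$ and substitute $\theta'=\lambda\theta$. The result is an instance of (1) with the 1-Lipschitz losses $d\mapsto\lambda\ell_e(d/\lambda)$. Theorem 2 therefore recovers every coordinate of the minimizer up to $O(\log^{7.5}n/(\lambda\epsilon))$.

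The absolute loss gives total variation denoising of a public signal over a private graph. The losses $\ln(1+e^{\mp d})$ give ridge-regularized Bradley–Terry ranking, where each comparison is known only to its two participants.

## 6 Related Work

**Private densest subgraph.** Nguyen and Vullikanti (2021) and Farhadi, Hajiaghayi, and Shi (2022) gave factor-2 algorithms with a trusted curator. In that model the optimal additive error is now known to be $\Theta(\log n/\epsilon)$ for fixed $\epsilon$, and it is attained with pure privacy (Witness Recovery 2026). The lower bound also applies to local protocols, so Theorem 3 is tight up to a polylogarithmic factor.

Table 1 lists the local algorithms. The closest is that of Dinitz et al. (2025), who also solve the load balancing formulation with noisy loads. They use multiplicative weights and rely on the composition of Gaussian noise. The earlier pure algorithms with polylogarithmic error are based on peeling or core decomposition, which can lose a factor of 2 even without noise.

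| Method | Privacy | Factor | Additive error |
|---|---|---|---|
| Randomized response (folklore) | pure | $1$ | $\tilde O(\sqrt n/\epsilon)$ |
| Dhulipala et al. (2022) | pure | $4+\eta$ | $O(\log^3n/\epsilon)$ |
| Dinitz et al. (2025) | pure | $2+\eta$ | $O(\log^2n/\epsilon)$ |
| Dhulipala et al. (2025) | pure | $2$ | $O(\log n/\epsilon)$ |
| Dinitz et al. (2025) | $\delta>0$ | $1$ | $O(\log n\sqrt{\log(1/\delta)}/\epsilon)$ |
| LE-DCD | pure | $1$ | $O(\log^{7.5}n/\epsilon)$ |

*Table 1: Densest subgraph under local edge privacy, for constant $\eta>0$.*

**Paying for movement.** Steps 3 and 4 are the binary tree counter (Dwork et al. 2010; Chan, Shi, and Song 2011) with a different noise scale on each level. Hsu et al. (2014) combine such counters with auctions in which each agent moves rarely. Zhang, Tran, and Cutkosky (2022) apply them to gradient differences of smooth losses. Summing privacy losses per record is the individual accounting of Ebadi, Sands, and Schneider (2015) and Feldman and Zrnic (2021). Our addition is the dual rule (3)–(4), which enforces small movement for nonsmooth losses without any assumption on how often the inputs change. The guarantee in Theorem 2 has the form of objective perturbation (Chaudhuri, Monteleoni, and Sarwate 2011), although $\zeta$ appears only in the analysis.

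**Primal-dual and online methods.** The extrapolation in Step 1 follows Chambolle and Pock (2011). Pulling an iterate toward an older snapshot appears in Katyusha (Allen-Zhu 2017). Step 6 adapts the reward doubling of Streeter and McMahan (2012). The outer loop is an $\ell_1$ version of recursive regularization and localization (Allen-Zhu 2018; Feldman, Koren, and Talwar 2020).

## 7 Conclusion

We have shown that pure local privacy forces no multiplicative loss for densest subgraph. The result rests on charging each edge for the movement of its dual variable, and on bounding that movement at all lags simultaneously.

The contribution is theoretical. The constants are too large for practical use, and we have not optimized the exponent 7.5. It remains open whether a local protocol can reach the central error $O(\log n/\epsilon)$ with pure privacy, and how many rounds a purely additive guarantee requires.

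---

# Technical Appendix

## A Proof of Lemma 4

Drop the index $e$, and let $Q_j=2^{-j}\sum_{t=1}^T(\alpha_t-\alpha_{t-2^j})^2$. Lemma 3(b) states that $\sum_{j<K}Q_j\le100K^2$. Define window averages and their differences by

$$M_{j,s}=2^{-j}\sum_{s-2^j<t\le s}\alpha_t,\qquad a_{j,s}=M_{j,s}-M_{j,s-2^j}.$$

By Jensen's inequality,

$$a_{j,s}^2\le2^{-j}\sum_{s-2^j<t\le s}(\alpha_t-\alpha_{t-2^j})^2 .$$

Let $j\le k$, and let $s$ range over the multiples of $2^k$ in $[0,T]$. The windows are then disjoint and $a_{j,0}=0$, so $\sum_sa_{j,s}^2\le Q_j$.

We have $M_{0,s}=\alpha_s$ and $M_{j,s}-M_{j+1,s}=a_{j,s}/2$. Thus $\alpha_s=M_{k,s}+\frac12\sum_{j<k}a_{j,s}$, and

$$\alpha_s-\alpha_{s-2^k}=a_{k,s}+\frac12\sum_{j<k}\big(a_{j,s}-a_{j,s-2^k}\big).$$

Take Euclidean norms over the positive multiples $s\le T$ of $2^k$. The triangle inequality gives

$$\Big(\sum_s(\alpha_s-\alpha_{s-2^k})^2\Big)^{1/2}\le\sum_{j\le k}\sqrt{Q_j}\le10K^{3/2}.$$

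There are $T/2^k$ such multiples, and they include all rounds of level $k$. Cauchy–Schwarz completes the proof. ∎

## B Proof of Lemma 6

Fix an epoch and a vertex, and drop the index $i$. Let $U_s=\{s,\dots,s+2^{k(s)}-1\}$. Windows $U_s$ of the same level are disjoint. Unrolling Step 4 shows that

$$\eta_t:=\hat g_t-g_t=\sum_{s:\,t\in U_s}\xi_s .$$

### B.1 Concentration

Suppose that each $C_s$ is determined by the noise drawn before round $s$, and that $|C_s|\le2^{k(s)+1}$. Let $b_s=\sigma\sqrt{T/2^{k(s)}}$ be the scale of $\xi_s$, and put $\gamma=1/(4\sigma T)$. Then $(\gamma C_sb_s)^2\le2^{k(s)}/(4T)\le\frac14$, so

$$\mathbb E\big[e^{\pm\gamma C_s\xi_s}\mid\text{past}\big]=\frac1{1-(\gamma C_sb_s)^2}\le\exp\Big(\frac{2^{k(s)}}{2T}\Big).$$

At most $T/2^k$ rounds have level $k$, so the product of these bounds is at most $e^{K/2}$. By Markov's inequality,

$$\Big|\sum_sC_s\xi_s\Big|\le20K\sigma T\tag{7}$$

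except with probability $2e^{-4.5K}$.

For each fixed interval $I$, we apply (7) to five sequences. The first is $C_s=|I\cap U_s|$. The other four are

$$C_s^{p,a}=\sum_{t\in I:\;t-p\in U_s}\big(z_{t-2^{k(s)+1}}-a\big),\qquad p\in\{1,2\},\quad a\in\{-1,1\}.$$

These four are admissible. Each has at most $2^{k(s)}$ terms of size at most 2. Each index satisfies $t-2^{k(s)+1}\le s+1-2^{k(s)}\le s$, and $z_1,\dots,z_s$ are computed before the noise of round $s$ is drawn.

We also require

$$|\xi_s|\le5Kb_s\quad\text{for all }s,\tag{8}$$

which fails with probability at most $Te^{-5K}$. There are at most $T^2$ intervals, $n$ vertices and $6K$ epochs. The total failure probability is therefore at most

$$66KnT^2e^{-4.5K}\le N^4e^{-4.5K}\le N^{-2}.$$

From now on, assume (7) and (8). The first choice of $C_s$ gives $|\sum_I\eta_t|\le20K\sigma T\le R/2$, which is the second claim of the lemma.

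### B.2 Regret

Let $I=[t_1,t_2]$ and $Q_I=\sum_{t\in I}q_t(z)$. Write $\Delta_t=g_t-g_{t-1}$ and $h_t=2\hat g_{t-1}-\hat g_{t-2}$. Then

$$g_t=h_t+(\Delta_t-\Delta_{t-1})-2\eta_{t-1}+\eta_{t-2}.$$

We multiply by $z_t-a$, sum over $I$, and bound the parts in turn.

*Prediction.* Lemma 2 with constant stiffness $\nu$ gives

$$\sum_Ih_t(z_t-a)\le2K\nu-\frac\nu2Q_I .$$

*Extrapolation error.* Summation by parts gives

$$\sum_I(\Delta_t-\Delta_{t-1})(z_t-a)=\Delta_{t_2}(z_{t_2}-a)-\Delta_{t_1-1}(z_{t_1-1}-a)-\sum_I\Delta_{t-1}(z_t-z_{t-1}).$$

By (6) and Cauchy–Schwarz, this is at most $40T+50KT\sqrt{Q_I}$.

*Noise.* For $p\in\{1,2\}$,

$$\sum_I\eta_{t-p}(z_t-a)=\sum_sC_s^{p,a}\xi_s+\sum_s\ \sum_{t\in I:\;t-p\in U_s}\xi_s\big(z_t-z_{t-2^{k(s)+1}}\big).$$

The first sum is bounded by (7). In the double sum, each pair $(t,k(s))$ occurs at most once, so there are at most $TK$ terms. Each lag $2^{k(s)+1}\le2^{K-1}$ appears in $q_t$. By (8),

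$$|\xi_s|\le5\sqrt2\,K\sigma\sqrt T\cdot2^{-(k(s)+1)/2}.$$

Cauchy–Schwarz now gives

$$\Big|\sum_I\eta_{t-p}(z_t-a)\Big|\le20K\sigma T+5\sqrt2\,K^{3/2}\sigma T\sqrt{Q_I}.$$

*Total.* The two noise terms have total weight 3. Since $\sigma\ge120$, we have $50KT+15\sqrt2\,K^{3/2}\sigma T\le22K^{3/2}\sigma T$. Hence

$$\sum_Ig_t(z_t-a)\le2K\nu+40T+60K\sigma T+\Big(22K^{3/2}\sigma T\sqrt{Q_I}-\frac\nu2Q_I\Big).$$

The bracket is at most $(22K^{3/2}\sigma T)^2/(2\nu)=22K^2\sigma T$. Using $K\ge3$, the right side is at most $(22+1+20+22)K^2\sigma T\le R$. ∎
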